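# Approximating Integer Programs with Two Variables per Inequality in Terms of the Odd Cycle Packing Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integer linear minimization problems with $n$ variables, each between 0 and $U$, and $m$ inequalities with at most two variables each. Let $\nu$ be the largest number of node-disjoint cycles in the constraint graph that each contain an odd number of nonmonotone inequalities. Then $\nu\le n/2$, and $\nu\le\log_2\Delta$ if all subdeterminants are at most $\Delta$ in absolute value. For nonnegative weights, we improve the ratio 2 of Hochbaum, Megiddo, Naor and Tamir to $2-\Omega(\sqrt{\log\log\nu/\log\nu})$. For bounded $\nu$ the ratio is a constant below 2, whatever $n$, $U$ and the coefficients are. The algorithm is randomized, and its expected running time is $O(mnU)$ plus a polynomial in the input length. For weights of arbitrary sign, we find in expected pseudo-polynomial time a solution whose excess over the half-integral lower bound is $O(\sqrt{\log(\nu+2)})$ times the least possible. For binary programs whose constraint graph has no $K_h$ minor, both guarantees also hold with $h$ in place of $\nu$.

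## 1. Introduction

We study the integer program

$$\begin{aligned}&\text{Minimize}&& w\cdot x=\sum_{j=1}^n w_jx_j\\&\text{subject to}&&\alpha_ix_{j_i}+\beta_ix_{k_i}\ge\gamma_i\quad(i=1,\dots,m)\\&&&0\le x_j\le u_j,\ \ x_j\text{ integer}\quad(j=1,\dots,n)\end{aligned}\tag{IP}$$

with integer data. Let $U=\max_ju_j$, and let OPT be the optimal value. An inequality is *monotone* if its two coefficients have opposite signs, and *nonmonotone* if they have the same sign.

For $w\ge0$, Hochbaum, Megiddo, Naor and Tamir [12] gave a 2-approximation algorithm with running time $O(mnU^2\log(Un^2/m))$. It computes a half-integral solution whose value $L$ is a lower bound on OPT, and derives from it an integer solution of value at most $2L$. Bar-Yehuda and Rawitz [4] reached the same ratio in time $O(mnU)$.

Since (IP) includes vertex cover, one cannot expect a fixed ratio below 2 on all instances. Khot and Regev [16] showed this under the Unique Games Conjecture, and a recent preprint [19] establishes NP-hardness. For vertex cover itself, Karakostas [15] obtained the ratio $2-\Omega(1/\sqrt{\log n})$ from the structure theorem of Arora, Rao and Vazirani [3]. One can carry such a result over to (IP) by encoding it as 2-SAT [12] and passing to the graph of implied positive clauses, as in Misra et al. [18]. The saving obtained in this way tends to zero as $nU$ grows.

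We obtain a saving that depends only on the signs in the constraint matrix. The *constraint graph* has a node for each variable and an edge for each inequality in two variables. A cycle is *odd* if it has an odd number of nonmonotone edges; two parallel edges count as a cycle. The *odd cycle packing number* $\nu$ is the largest number of node-disjoint odd cycles, so $\nu\le n/2$. Put

$$f(t)=\sqrt{\ln\ln t/\ln t},$$

which is decreasing for $t\ge16$. For every feasible instance with $w\ge0$, our randomized algorithm returns a solution with

$$w\cdot x\le\bigl(2-c_0f(\nu+16)\bigr)\,\mathrm{OPT},$$

where $c_0>0$ is an absolute constant (Theorem 6.1). Its expected running time is $O(mnU)$ plus a polynomial in the binary length of the input. It does not need to know $\nu$.

The algorithms of [4, 12] require nonnegative weights. With arbitrary signs, (IP) includes the independent set problem, and a different kind of guarantee is called for. In expected time polynomial in $U$ and the input length, we find a solution with

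$$w\cdot x-L\le c_1\sqrt{\ln(\nu+2)}\;(\mathrm{OPT}-L)$$

for an absolute constant $c_1$ (Theorem 7.1). A special case is an $O(\sqrt{\log(\nu+2)})$-approximation for weighted Min UnCut, which refines the $O(\sqrt{\log n})$ of Agarwal et al. [2]. The excess over a half-integral bound has also served as the parameter of exact algorithms [14].

Small values of $\nu$ have been exploited before. Monotone systems, which have $\nu=0$, can be solved exactly in pseudo-polynomial time [13]. Bock et al. [5] gave an approximation scheme for unweighted stable set when $\nu=o(n/\log n)$. Fiorini et al. [9] solve weighted stable set in polynomial time for each fixed $\nu$, and (IP) for each fixed bound on the subdeterminants. Here the coefficients and subdeterminants are unrestricted, and the exponent of the running time is independent of $\nu$.

An example shows what goes wrong with the earlier methods even when $\nu=1$. Let $0\le x_0\le U$, let $x_1,\dots,x_{U-1}$ be binary, and minimize $\sum_{i\ge1}x_i$ subject to

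$$x_0+ix_i\ge i,\qquad -x_0+(U-i)x_i\ge-i\qquad(i=1,\dots,U-1).$$

Every cycle passes through $x_0$. Setting $x_i=0$ forces $x_0=i$, so $\mathrm{OPT}=U-2$, whereas $L\le(U-1)/2$. Thus a comparison with $L$ alone cannot give a constant below 2. Moreover, the implied clauses $x_i\vee x_j$ form a complete graph, so the reduction to vertex cover does not preserve $\nu$.

We use a semidefinite relaxation of the kind found in [2, 15]. The main point is that its nearly half-integral literals can be covered by sets of small radius, with each literal in only $O(\nu)$ sets. From this cover we build a random perturbation of the relaxed solution that respects all the constraints.

The perturbation plays the role of the structure theorem of [3]. Its closest precursor is the local structure theorem of Chang, Naor and Ren [6]. Their theorem already contains the trade-off between separation and probability that accounts for our factor $\sqrt{\log\log\nu}$. We give a short direct proof of the statement we need. It uses Lipschitz envelopes in the manner of McShane [17], and it favors a set according to the distance to its boundary, as Conroy and Filtser [7] do for padded decompositions. Nets along successively deleted shortest paths are familiar from [1].

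Section 2 reviews the encoding as 2-SAT, and Section 3 introduces the relaxation. The cover is constructed in Section 4 and the perturbation in Section 5. Sections 6 and 7 contain the two algorithms. Section 8 treats subdeterminants and binary programs.

## 2. The reduction to 2-SAT and its properties

Inequalities in one variable can be absorbed into the bounds, and lower bounds can then be shifted back to zero. This changes the objective by a constant, which is nonnegative when $w\ge0$, so both guarantees are preserved. A variable that occurs in no inequality can be optimized separately. We therefore assume that every inequality has two distinct variables with nonzero coefficients, that $n\le2m$, and that $U\ge1$.

The bound $L$ of [12] is the minimum of $\frac12w\cdot(x'+x'')$ over the integer solutions of the following *doubled system*. Both $x'$ and $x''$ satisfy the bounds and the monotone inequalities, and each nonmonotone inequality $\alpha x_j+\beta x_k\ge\gamma$ is replaced by

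$$\alpha x'_j+\beta x''_k\ge\gamma,\qquad\alpha x''_j+\beta x'_k\ge\gamma.$$

Clearly $L\le\mathrm{OPT}$, and $2L$ is an integer. The value $L$ can be computed in time polynomial in $U$ and the input length [12].

We use the encoding that [12] attributes to T. Feder. For each $j$ and $t=0,\dots,u_j+1$ there are two complementary *literals*: $[x_j\ge t]$, of *type* $(j,+)$, and $[x_j\le t-1]$, of type $(j,-)$. A bar denotes complementation, applied literal by literal in the case of a set or a path. The literals $[x_j\ge0]$ and $[x_j\le u_j]$ are called *trivial*.

The *implication graph* has the following arcs.

* The arcs $[x_j\ge t+1]\to[x_j\ge t]$ for $0\le t\le u_j$.
* For each inequality $\alpha x_j+\beta x_k\ge\gamma$ and $0\le t\le u_j$, the arc $[\alpha x_j\le\alpha t]\to[\beta x_k\ge\gamma-\alpha t]$, and likewise with the two variables exchanged. Each bracket stands for the literal of the same direction that is equivalent to it on the range of the variable.
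* The arc $\bar b\to\bar a$ for each arc $a\to b$ above.

This graph has size $O(mU)$. Write $a\Rightarrow b$ if it contains a directed path, possibly empty, from $a$ to $b$. Any two literals of the same type are comparable under $\Rightarrow$. An arc changes the sign of the type exactly when it comes from a nonmonotone inequality.

Throughout, $K$ is a set of literals that contains the trivial ones and satisfies $\bar K=K$. A *fractional assignment* on $K$ is a function $p:K\to\mathbb R$ such that

$$p(a)+p(\bar a)=1,\qquad p(a)=1\ \text{ for trivial }a,\qquad p(a)\le p(b)\ \text{ if }a\Rightarrow b.$$

Every literal implies a trivial one, so $0\le p\le1$. The truth values at a feasible solution $x$ form a fractional assignment $p_x$. When $K$ consists of all literals, put

$$w(p)=\sum_jw_j\sum_{t=1}^{u_j}p([x_j\ge t]).$$

The following two lemmas are essentially known from [8, 12]. We prove them in the form needed here.

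**Lemma 2.1.** *Let $p$ be a fractional assignment on all literals. Then $w(p)\ge L$. If $p$ takes only the values 0 and 1, then $p=p_x$ for a feasible solution $x$.*

*Proof:* For $\tau\in(0,1)$ let $A=\{a:p(a)>\tau\}$. This set is closed under arcs, and it contains the trivial literals but none of their complements. Hence

$$x'_j=\max\{t:[x_j\ge t]\in A\},\qquad x''_j=\min\{t:[x_j\le t]\in A\}$$

lie in $[0,u_j]$.

Consider an inequality $\alpha x_j+\beta x_k\ge\gamma$. Take $t=x''_j$ if $\alpha>0$ and $t=x'_j$ if $\alpha<0$. Then $[\alpha x_j\le\alpha t]\in A$, so $[\beta x_k\ge\gamma-\alpha t]\in A$. The latter literal is satisfied by $x'_k$ if $\beta>0$ and by $x''_k$ if $\beta<0$. This gives one of the two copies of the inequality in the doubled system, and exchanging the variables gives the other.

If $\tau$ is uniformly distributed, then $x'_j$ and $x''_j$ both have mean $\sum_{t=1}^{u_j}p([x_j\ge t])$. Thus $w(p)\ge L$. If $p$ is 0-1 valued, then $x'=x''$, which proves the second claim. ∎

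In particular, the linear time algorithm for 2-SAT [8] finds a feasible solution, or shows that there is none, in $O(mU)$ time. From now on, $z$ denotes a feasible solution.

Call $A\subseteq K$ *consistent* if it contains the trivial literals, contains no complementary pair, and contains every $b\in K$ such that $a\Rightarrow b$ for some $a\in A$.

**Lemma 2.2.** *Given a consistent set $A$, a feasible solution satisfying all its literals can be found in $O(mU)$ time.*

*Proof:* Let $A^*$ be the set of all literals reachable from $A$. If $a\Rightarrow c$ and $b\Rightarrow\bar c$ with $a,b\in A$, then $a\Rightarrow\bar b$, so $\bar b\in A$, which is impossible. Thus $A^*$ has no complementary pair.

Make the literals of $A^*$ true and their complements false, and give the others their values at $z$. Consider an arc $a\to b$ with $a$ true. If $a\in A^*$, then $b\in A^*$. Otherwise $a$ is true at $z$, and hence so is $b$. Also $\bar b\notin A^*$, since $\bar b\in A^*$ would give $\bar a\in A^*$. So $b$ is true in either case, and Lemma 2.1 applies. ∎

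## 3. A semidefinite relaxation

The relaxation (R) has variables $p(a)$ and $d(a,b)$ for $a,b\in K$, subject to the following constraints.

(i) $p$ is a fractional assignment.

(ii) $d$ is a semimetric, and $d(a,b)+d(a,\bar b)=1$.

(iii) $d(a,b)=p(b)-p(a)$ whenever $a\Rightarrow b$.

(iv) $X+\frac12I$ is positive semidefinite, where $X=(1-2d(a,b))$ is indexed by the literals of $K$ of sign $+$.

A feasible solution $x$ gives a point of (R), with $p=p_x$ and $d(a,b)=|p_x(a)-p_x(b)|$. For this point $X$ itself is positive semidefinite, because its entries are $(2p_x(a)-1)(2p_x(b)-1)$. The term $\frac12I$ provides room for numerical error.

**Lemma 3.1.** *Suppose we are given the relation $\Rightarrow$ on $K$, a rational linear function $\ell$ of $p$, and a rational $\eta>0$. In polynomial time one can find a rational point $(p,d)$ of (R) such that $\ell(p)\le\ell(p_x)+\eta$ for every feasible $x$.*

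*Proof:* Constraints (i)–(iii) define a rational polytope. Its affine hull and a relative interior point can be found by linear programming. Every point of the polytope within $1/(4|K|)$, in the maximum norm, of the point given by $z$ satisfies (iv). We can therefore compute a ball of the affine hull, with center and radius of polynomial encoding length, that lies in (R).

The constraints can be separated in polynomial time. So the ellipsoid method [10], run in the affine hull, finds a nearly feasible and nearly optimal point to any prescribed precision. A small step toward the center of the ball makes this point feasible. ∎

Fix such a point. Let $v_a$, for $a$ of sign $+$, be unit vectors with Gram matrix $\frac23(X+\frac12I)$, and put $v_{\bar a}=-v_a$. Then $v_a\cdot v_b=\frac23(1-2d(a,b))$ for $b\ne a,\bar a$. Consequently,

$$d(a,b)\le\tfrac18\quad\text{implies}\quad v_a\cdot v_b\ge\tfrac12.\tag{1}$$

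## 4. Covering the nearly half-integral literals

Put $\rho=1/80$ and

$$V=\{a\in K:|p(a)-\tfrac12|\le\rho\}.$$

Let $H$ be the undirected graph on $V$ in which distinct literals $a\Rightarrow b$ are joined by an edge of length $p(b)-p(a)$. Every edge has length at most $2\rho$, and complementation is a length-preserving automorphism of $H$. Let $D$ be the shortest path distance in $H$, possibly infinite. By (ii) and (iii), $D\ge d$. Let $B(a)=\{b\in V:D(a,b)\le\rho\}$.

An *$s$-cover* consists of a set $Y\subseteq V$ with $Y\cap\bar Y=\emptyset$, and of sets $C_i\subseteq V$ with centers $q_i\in V$. The indices come in pairs $\pm i$, with $C_{-i}=\bar C_i$ and $q_{-i}=\bar q_i$. We require that:

(C1) $D(a,q_i)\le\frac18$ for every $a\in C_i$;

(C2) each literal belongs to $C_i$ for at most $s$ indices $i$;

(C3) each ball $B(a)$ is contained in $Y$, in $\bar Y$, or in some $C_i$.

**Lemma 4.1.** *One can compute, in time polynomial in the size of $H$, an integer $k\le\nu$ and a $20k$-cover.*

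*Proof:* Start with $H_1=H$. In round $i$, stop if no literal is connected to its complement in $H_i$. Otherwise choose such a literal, and a shortest path $P_i$ in $H_i$ from it to its complement.

Let $Q_i$ be a maximal set of literals on $P_i$ whose pairwise distances in $H_i$ exceed $\rho$. For each $q\in Q_i$, add to the cover the two balls of radius $5\rho$ in $H_i$ with centers $q$ and $\bar q$. Then obtain $H_{i+1}$ by deleting all literals on or adjacent to $P_i\cup\bar P_i$.

Let $k$ be the number of paths chosen. Every $H_i$ is invariant under complementation, so the components of $H_{k+1}$ come in complementary pairs. Form $Y$ by taking one component from each pair.

Condition (C1) holds since $5\rho\le\frac18$. For (C2), the centers in $Q_i$ whose balls contain a given literal are within $10\rho$ of one another in $H_i$. They lie on a shortest path with gaps exceeding $\rho$, so there are at most 10 of them. The same holds for $\bar Q_i$, which gives the bound $20k$.

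For (C3), note that a shortest path from $a$ to a member of $B(a)$ stays in $B(a)$. If no member of $B(a)$ is ever deleted, the ball lies in one component of $H_{k+1}$, and hence in $Y$ or $\bar Y$. Otherwise, let $i$ be the first round in which some $b\in B(a)$ is deleted. In $H_i$, all of $B(a)$ is within $2\rho$ of $b$. Also $b$ is within $2\rho$ of $P_i\cup\bar P_i$, and so within $3\rho$ of a center. The ball of radius $5\rho$ around that center contains $B(a)$.

It remains to show that $k\le\nu$. Replace each edge of $P_i$ by a directed path of the implication graph that gives rise to it. Ignoring directions, we obtain a walk $W_i$ from a literal to its complement. The sign changes an odd number of times along $W_i$. So $W_i$ projects to a closed walk of the constraint graph with an odd number of nonmonotone edges, and this closed walk contains an odd cycle.

We claim that $W_i$ and $W_{i'}$ have no variable in common when $i<i'$. Suppose that they do. Then there are literals $c,c'$ of the same variable with

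$$a\Rightarrow c\Rightarrow b,\qquad a'\Rightarrow c'\Rightarrow b',$$

where $ab$ is an edge of $P_i$ and $a'b'$ is an edge of $P_{i'}$. Replacing $(a,c,b)$ by $(\bar b,\bar c,\bar a)$ if necessary, we may assume that $c$ and $c'$ have the same type, with $a,b$ on $P_i\cup\bar P_i$. Then $c\Rightarrow c'$ or $c'\Rightarrow c$, and therefore $a\Rightarrow b'$ or $a'\Rightarrow b$. Hence $b'$ or $a'$ was deleted in round $i$, a contradiction.

The $k$ odd cycles are thus node-disjoint. ∎

## 5. Perturbing the relaxed solution

Suppose that an $s$-cover is given, with $s\ge2$. Put

$$\Lambda=2\sqrt{\ln s},\qquad\Gamma=2\Lambda/\rho,$$

and let $T(\lambda)$ be the probability that a standard normal variable is at least $\lambda$.

**Lemma 5.1.** *One can sample in polynomial time a function $\psi:V\to\mathbb R$ such that*

(i) *$\psi(\bar a)=-\psi(a)$;*

(ii) *$|\psi(a)-\psi(b)|\le\Gamma D(a,b)$;*

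(iii) *$\Pr[\psi(a)\ge\lambda]\ge\frac14T(2\lambda)-\frac1s$ for all $a\in V$ and $0\le\lambda\le\Lambda$.*

*Proof:* For $C\subseteq V$ let $\phi_C(a)=\min\{1,D(a,V\setminus C)/\rho\}$. This function is $(1/\rho)$-Lipschitz, vanishes outside $C$, and equals 1 when $B(a)\subseteq C$. Write $\phi_i$ for $\phi_{C_i}$.

With probability $\frac12$, let $\psi=\pm\Lambda(\phi_Y-\phi_{\bar Y})$, with a uniformly random sign. Otherwise, draw a standard Gaussian vector $g$. Put $\xi_i=g\cdot v_{q_i}$, and let $\hat\xi_i$ be the point of $[-\Lambda,\Lambda]$ nearest to $\xi_i$. Define

$$M(a)=\max\Bigl\{\Lambda,\ \max_i\bigl(\hat\xi_i+2\Lambda\phi_i(a)\bigr)\Bigr\},\qquad\psi(a)=\tfrac12\bigl(M(a)-M(\bar a)\bigr).$$

A maximum of $\Gamma$-Lipschitz functions is $\Gamma$-Lipschitz, so (i) and (ii) hold for both choices.

Now fix $a$. If $B(a)$ lies in $Y$ or $\bar Y$, the first choice makes $\psi(a)=\Lambda$ with overall probability $\frac14$, and (iii) follows.

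Otherwise $\phi_{i_0}(a)=1$ for some $i_0$, and we condition on the second choice. Let $J=\{i:a\in C_i\}$ and

$$F(g)=\tfrac12\max_{i\in J}\bigl(\xi_i+2\Lambda\phi_i(a)\bigr)-\tfrac12\max_{i\in J}\bigl(-\xi_i+2\Lambda\phi_i(a)\bigr).$$

In $M(a)$, the term $i_0$ is at least $\Lambda$, and the terms outside $J$ are at most $\Lambda$. The same reasoning applies to $M(\bar a)$, since $\phi_{-i}(\bar a)=\phi_i(a)$ and $\xi_{-i}=-\xi_i$. Hence $\psi(a)=F(g)$ unless $|\xi_i|>\Lambda$ for some $i\in J$. By (C2), this exception has probability at most $se^{-\Lambda^2/2}=1/s$.

The function $F$ is odd: $F(-g)=-F(g)$. By (C1) and (1), adding $tv_a$ to $g$, with $t\ge0$, increases every $\xi_i$ with $i\in J$ by at least $t/2$. Therefore

$$F(g+tv_a)\ge F(g)+t/2\qquad(t\ge0).$$

Write $g=g'+tv_a$ with $g'$ orthogonal to $v_a$. Then $t$ is standard normal and independent of $g'$. Since $g'$ is symmetrically distributed and $F$ is odd, $\Pr[F(g')\ge0]\ge\frac12$. It follows that $\Pr[F(g)\ge\lambda]\ge\frac12T(2\lambda)$. Removing the conditioning, we get

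$$\Pr[\psi(a)\ge\lambda]\ge\tfrac12\bigl(\tfrac12T(2\lambda)-\tfrac1s\bigr),$$

which implies (iii). ∎

By (ii), adding $\psi/\Gamma$ to $p$ violates no implication within $V$. We now taper this perturbation so that it extends to all of $K$.

**Lemma 5.2.** *Let $0<\delta\le\rho$ and $\theta=\frac14T(\Gamma\delta)-\frac1s$. One can sample in polynomial time a function $y:K\to\mathbb R$ such that*

(i) *$y(\bar a)=-y(a)$;*

(ii) *$0\le y(b)-y(a)\le2(p(b)-p(a))$ whenever $a\Rightarrow b$;*

(iii) *$y(a)=p(a)-\frac12$ whenever $|p(a)-\frac12|\ge\delta$;*

(iv) *$\Pr[y(a)\ge\delta/4]\ge\theta$ whenever $p(a)\ge\frac12-\delta/4$.*

*Proof:* Put $e(a)=p(a)-\frac12$ and $r(a)=\max\{0,\delta-|e(a)|\}$. For $a\in V$, let $\pi(a)$ be the median of $-r(a)$, $\psi(a)/\Gamma$ and $r(a)$. Outside $V$, where $r$ vanishes, let $\pi(a)=0$. Take $y=e+\pi$. Properties (i) and (iii) are immediate.

For (ii), it suffices to show that $|\pi(a)-\pi(b)|\le p(b)-p(a)$. If $a,b\in V$, each argument of the median changes by at most $p(b)-p(a)$, and hence so does the median. If $b\notin V$, then $|\pi(a)-\pi(b)|\le r(a)=r(a)-r(b)\le p(b)-p(a)$. The case $a\notin V$ is symmetric.

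Property (iv) is immediate if $a\notin V$. If $a\in V$, apply Lemma 5.1 with $\lambda=\Gamma\delta/2\le\Lambda$. With probability at least $\theta$ we have $\psi(a)/\Gamma\ge\delta/2$. Suppose that this happens. If $|e(a)|\le\delta/4$, then $r(a)\ge3\delta/4$, so $\pi(a)\ge\delta/2$. If $e(a)>\delta/4$, then $\pi(a)\ge0$. In both cases $y(a)\ge\delta/4$. ∎

We describe the sampling with exact real numbers, but polynomially many bits suffice. The parameters $\Lambda$ and $\delta$ may be replaced by nearby rationals. Properties (i)–(iii) of $y$ hold exactly for any values of the $\xi_i$, and (iv) is only used with room to spare.

## 6. Computing an approximate solution

**Theorem 6.1.** *There are an absolute constant $c_0>0$ and a randomized algorithm that, given a feasible instance of (IP) with $w\ge0$, returns a feasible solution $x$ with*

$$w\cdot x\le\bigl(2-c_0f(\nu+16)\bigr)\,\mathrm{OPT}.$$

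*The algorithm uses $O(mnU)$ arithmetic operations, plus expected time polynomial in the binary length of the input.*

*Proof:* We first fix the parameters. Given an $s$-cover, we use Lemma 5.2 with

$$\delta=\frac{\sqrt{\ln\ln s}}{2\Gamma}=\frac{f(s)}{640}.$$

As $s\to\infty$, we have $\delta=(\ln s)^{-1/2+o(1)}$, whereas

$$\theta=\tfrac14T\bigl(\tfrac12\sqrt{\ln\ln s}\bigr)-\tfrac1s=(\ln s)^{-1/8+o(1)}.$$

So there is an absolute constant $s_0\ge200$ such that $\theta\ge4\delta$ for all $s\ge s_0$. We shall take $s=\max\{s_0,20k\}$, with $k$ from Lemma 4.1. This is at most $s_1=\max\{s_0,10n\}$, which is known in advance. Choose a rational $\eta=\Theta(f(s_1))$ small enough that $\eta\le\delta/48$ for all $s_0\le s\le s_1$.

Next we select the literals. Let $t_0=0$, $t_1=1$, and $t_{i+1}=\lceil(1+\eta)t_i\rceil$ for $i\ge1$. Let $K$ consist of the literals $[x_j\ge t_i]$ with $1\le t_i\le u_j$, the trivial literals, and the complements of all these. Then $|K|=O(n+n\eta^{-1}\log U)$.

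Give $a=[x_j\ge t_i]$, for $1\le t_i\le u_j$, the weight $\hat w_a=w_j(t_i-t_{i-1})$, and give the other literals weight zero. Put $\hat w(p)=\sum_{a\in K}\hat w_ap(a)$. Then $\hat w(p_x)$ is the cost of $x$ after each coordinate is rounded down to a value $t_i$. Thus

$$\hat w(p_x)\le w\cdot x\le(1+\eta)\hat w(p_x).\tag{2}$$

To compute $\Rightarrow$ on $K$, process the selected literals of one type from the weakest to the strongest. Their reachable sets are nested, so one graph search can be continued from each literal to the next, at a total cost of $O(mU)$. There are $2n$ types, which gives time $O(mnU+|K|^2)$.

By Lemma 3.1 and (2), we obtain a point of (R) with $\hat w(p)\le\mathrm{OPT}+\eta$. Construct the cover of Lemma 4.1, sample $y$, and let $A=\{a:y(a)>0\}$. By Lemma 5.2(i)–(iii), $A$ is consistent. We claim that for every $a\in K$,

$$\Pr[\bar a\notin A]\le(2-\delta/2)\,p(a).\tag{3}$$

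There are three cases.

* If $p(a)\le\frac12-\delta$, the probability is zero by Lemma 5.2(iii).
* If $\frac12-\delta<p(a)\le\frac12+\delta/4$, apply Lemma 5.2(iv) to $\bar a$. The probability is at most $1-3\delta\le(2-2\delta)(\frac12-\delta)\le(2-\delta/2)p(a)$.
* If $p(a)>\frac12+\delta/4$, the right side of (3) is at least 1.

Let $W$ be the total weight of the literals $a\in K$ with $\bar a\notin A$. By (3), $\mathbb E\,W\le(2-\delta/2)\hat w(p)$. By Markov's inequality, $W\le(2-\delta/4)\hat w(p)$ with probability at least $\delta/8$. Resample $y$ until this holds, which takes $O(1/\delta)$ trials in expectation. Then apply Lemma 2.2 once to obtain $x$.

Every literal whose complement is in $A$ is false at $x$, so $\hat w(p_x)\le W$. By (2),

$$w\cdot x\le(1+\eta)(2-\delta/4)(\mathrm{OPT}+\eta).$$

If $\mathrm{OPT}=0$, the right side is below 1, and so $w\cdot x=0$. Otherwise $\mathrm{OPT}\ge1$, and the ratio is at most

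$$(1+\eta)^2(2-\delta/4)\le2-\delta/4+6\eta\le2-\delta/8.$$

Finally, $s\le\max\{s_0,20\nu\}$ gives $\delta=\Omega(f(\nu+16))$.

The full implication graph is used only to find $z$, to compute $\Rightarrow$, and in the single application of Lemma 2.2. All other steps take expected time polynomial in the input length. ∎

## 7. Weights of arbitrary sign

When weights may be negative, it is not enough to control the probability that a literal is true. We control the slack in every implication instead. For this purpose the literals are fixed in rounds, using random thresholds as in [2].

**Theorem 7.1.** *There are an absolute constant $c_1$ and a randomized algorithm that, given a feasible instance of (IP) with weights of arbitrary sign, returns a feasible solution $x$ with*

$$w\cdot x-L\le c_1\sqrt{\ln(\nu+2)}\;(\mathrm{OPT}-L).$$

*Its expected running time is polynomial in $U$ and the input length.*

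*Proof:* Let $K$ consist of all literals. Find a point of (R) with $w(p)\le\mathrm{OPT}+\eta$, where $\eta$ is specified below. Construct the cover of Lemma 4.1, and let $s=\max\{200,20k\}$. We use Lemma 5.2 with $\delta=1/\Gamma\le\rho$. Then $\theta\ge\frac14T(1)-\frac1{200}>\frac1{30}$.

Initially all literals are undecided. In each round, independently sample a new function $y$ and a number $\tau$ uniform in $(0,\delta/4)$. Every undecided literal $a$ with $y(a)>\tau$ becomes true, and its complement becomes false.

The trivial literals become true in the first round. By induction, the set of true literals stays closed under $\Rightarrow$. Indeed, suppose that $a\Rightarrow b$ and that $a$ becomes true. Then $b$ was not already false, since otherwise $\bar b$, and hence $\bar a$, would have been true. If $b$ was undecided, it becomes true because $y(b)\ge y(a)$.

Lemma 5.2(iv) applies to $a$ or to $\bar a$, so each round decides an undecided literal with probability at least $\frac1{30}$. The process therefore ends after $O(\log|K|)$ rounds in expectation. By Lemma 2.1 it produces a feasible solution $x$. Let $\mu=\mathbb E\,p_x$.

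For $a\Rightarrow b$, the difference $\mu(b)-\mu(a)$ is the probability that $a$ ends false and $b$ ends true. This requires a round that begins with both undecided and treats them differently. In such a round, $\tau$ or $-\tau$ lies in $[y(a),y(b)]$. By Lemma 5.2(ii), conditionally on the earlier rounds this has probability at most

$$2\cdot\frac{2(p(b)-p(a))}{\delta/4}=16\Gamma\,(p(b)-p(a)).$$

The expected number of rounds that begin with $a$ undecided is at most 30. With $\kappa=480\Gamma$, we conclude that

$$\mu(b)-\mu(a)\le\kappa\,(p(b)-p(a)).$$

It follows that $p'=(\kappa p-\mu)/(\kappa-1)$ is a fractional assignment. By Lemma 2.1, $w(p')\ge L$. Therefore

$$\mathbb E[w\cdot x]=\kappa w(p)-(\kappa-1)w(p')\le L+\kappa\,(w(p)-L).$$

Since $w\cdot x-L\ge0$, Markov's inequality shows that $w\cdot x-L\le2\kappa(w(p)-L)$ with probability at least $\frac12$. Repeat the process until this holds.

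The bound $s\le\max\{200,10n\}$ allows us to choose $\eta<1/(4\kappa)$ in advance. Then

$$w\cdot x-L<2\kappa(\mathrm{OPT}-L)+\tfrac12.$$

Both $w\cdot x-L$ and $\mathrm{OPT}-L$ are nonnegative integer multiples of $\frac12$. If $\mathrm{OPT}=L$, then $w\cdot x=L$. Otherwise $w\cdot x-L\le(2\kappa+1)(\mathrm{OPT}-L)$. Since $\kappa=O(\sqrt{\ln(\nu+2)})$, the proof is complete. ∎

As an illustration, consider Min UnCut: 2-color a graph so as to minimize the total weight of the monochromatic edges. Use a binary variable $x_j$ for each node. For an edge $jk$ of weight $\omega\ge0$, introduce a binary variable $x_{jk}$, the inequalities $x_{jk}\ge x_j$ and $x_{jk}+x_k\ge1$, and the cost $\omega(2x_{jk}-x_j+x_k-1)$.

For the best choice of $x_{jk}$, this cost is $\omega$ if $x_j=x_k$ and zero otherwise. It is nonnegative at every fractional solution, so $L\ge0$ when the constant terms are included. The parameter $\nu$ is the usual odd cycle packing number of the given graph. Theorem 7.1 thus gives an $O(\sqrt{\log(\nu+2)})$-approximation.

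## 8. Subdeterminants and binary integer programs

The next observation is well known for incidence matrices of graphs; see [9]. It shows that $\nu$ may be replaced by $\log_2\Delta$ in Theorems 6.1 and 7.1.

**Lemma 8.1.** *If all subdeterminants of the constraint matrix have absolute value at most $\Delta$, where $\Delta\ge1$, then $\nu\le\log_2\Delta$.*

*Proof:* Consider an odd cycle of length $l$ whose $i$th inequality has coefficient $\alpha_i$ at the $i$th node and $\beta_i$ at the next. Its square submatrix has determinant

$$\prod_i\alpha_i+(-1)^{l-1}\prod_i\beta_i.$$

If $r$ of the inequalities are nonmonotone, the product of these two terms has sign $(-1)^{l-1}(-1)^{l-r}$, which is positive because $r$ is odd. The terms are nonzero integers of the same sign, so the determinant has absolute value at least 2. Thus $\nu$ disjoint odd cycles give a block diagonal submatrix whose determinant has absolute value at least $2^\nu$. ∎

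Sections 5–7 use $\nu$ only through the cover. For binary programs, another cover is supplied by the following result of Conroy and Filtser [7, Theorem 5 with $\varepsilon=2$].

*For an edge-weighted graph with no $K_h$ minor and any $R>0$, one can construct in expected polynomial time a family of node sets with these properties: each set has diameter at most $R$ in the shortest path metric of the graph, each ball of radius $R/10$ is contained in one of the sets, and each node belongs to $O(h^4)$ sets.*

**Theorem 8.2.** *Suppose that $U=1$ and that the constraint graph has no $K_h$ minor, for a given $h$. Then the guarantees of Theorem 6.1 (for $w\ge0$) and of Theorem 7.1 can be achieved in expected polynomial time with $h$ in place of $\nu$.*

*Proof:* In both algorithms, $K$ now consists of all literals. A directed path between two members of $V$ stays in $V$, and the increments of $p$ along it add up to the length of the corresponding edge of $H$. So $D$ is unchanged if we keep only the edges of $H$ given by single arcs. These arcs all come from inequalities, because $V$ contains neither the trivial literals nor their complements.

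Identify each literal of $V$ with its complement. Up to parallel edges, this gives a weighted subgraph $G$ of the constraint graph. A path on $V$ projects to a walk of the same length in $G$. Conversely, a path in $G$ lifts to a path of the same length, starting from either literal of its first node.

Apply the quoted result to $G$ with $R=\frac18=10\rho$. (Edges of length zero may be contracted first, and components treated separately.) For each set $S$ of the family, choose a literal $q\in V$ whose variable is in $S$. Let $C$ consist of the literals $a\in V$ whose variable is in $S$ and for which $D(a,q)\le\frac18$.

By lifting paths, $C\cup\bar C$ is the set of all literals of $V$ with variable in $S$. Since $D(q,\bar q)\ge d(q,\bar q)=1$, the sets $C$ and $\bar C$ are at distance at least $\frac34$. Each ball $B(a)$ projects into some $S$ and has diameter at most $2\rho$. It therefore lies in the corresponding $C$ or $\bar C$.

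These sets, with $Y=\emptyset$, form an $O(h^4)$-cover. We may assume $h\le n+1$, so the precision $\eta$ can be chosen from the advance bound $s=O(n^4)$. The proofs of Theorems 6.1 and 7.1 now apply with this cover. ∎

**Notes.** The guarantees hold on every run; only the running time is random. The constants have not been optimized. Because a semidefinite program is solved, the algorithm of Theorem 6.1 is slower than that of [4] when $U$ is small. In terms of $n$ alone, its saving has the same order as in the integrality gap examples of Hatami, Magen and Markakis [11] for semidefinite relaxations of vertex cover. We do not know whether Theorem 8.2 holds for arbitrary $U$.
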